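\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{remark}
\newtheorem{Rk}[Th]{Remark}
\def\Tr{\mathrm{Tr}\,}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\I{\mathbb I}
\def\eps{\varepsilon}
\def\DR{\mathrm D_N(\mathbb R)}
\def\Ent{\mathrm{Ent}(\mu)}

\title{Outliers of a GUE matrix with a variance profile\\ when the diagonal deformation depends on the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum of a GUE matrix with a bounded variance profile and a deterministic diagonal matrix has, with high probability, no eigenvalue away from the support of its deterministic equivalent. We ask how many outliers can be created when the diagonal is chosen after seeing the noise. We let the dimension, and then $k$, tend to infinity. For a continuous or piecewise constant profile $\gamma^2$, the largest distance to the support at which $k$ eigenvalues can be placed is asymptotic to $\gamma_*\sqrt{2\log k/k}$, where $\gamma_*^2=\int\sup_y\gamma^2(x,y)\,dx$. The upper bound holds for every bounded profile if $\gamma_*^2$ is replaced by the largest entry of the profile. For the standard GUE we obtain two further laws. To the right of the support, the optimal order is $k^{-1/2}$, with an explicit bound in every dimension. If the diagonal must be a rearrangement of a given one with finitely many values, the order becomes $k^{-2/3}$, and the exact constant is expressed through the Shannon entropy of these values.
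\end{abstract}

\noindent\emph{Keywords:} Deformed random matrix, Variance profile, Deterministic equivalent, Outliers, Data-dependent diagonal, Large deviations.

\tableofcontents

\section{Introduction}

We begin with the model and with a question on the order of the quantifiers in its deterministic equivalent. The answers and the plan of the paper follow.

\subsection{Aim of the article}

\subsubsection{Diagonal deformations}

Let $W_N$ be a standard GUE matrix of size $N$, whose entries have variance $1/N$. Let $\gamma_N$ be a symmetric matrix with entries in $[0,\gamma_{\max}]$, where $\gamma_{\max}$ does not depend on $N$. The entrywise product $X_N=\gamma_N\circ W_N$ is a GUE matrix with variance profile $(\gamma_N^2(i,j))_{i,j}$. We write $\DR$ for the real diagonal matrices, and $\lambda_1(A)\geq\dots\geq\lambda_N(A)$ for the eigenvalues of a Hermitian matrix $A$.

Let $Y\in\DR$, and let $\Lambda$ be diagonal with positive imaginary part. Bigot and Male \cite{BM} approximate the diagonal $G_{X_N+Y}(\Lambda)$ of $(\Lambda-X_N-Y)^{-1}$ by a \emph{deterministic equivalent} $G^\square_{X_N+Y}(\Lambda)$. This is the diagonal solution with negative imaginary part of
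\begin{equation}\label{eq:dyson}
G=\big(\Lambda-Y-\mathcal R_N(G)\big)^{-1},\qquad
\mathcal R_N(G)=\mathop{\rm diag}_i\Big(\frac1N\sum_j\gamma_N^2(i,j)G(j,j)\Big).
\end{equation}
The map $z\mapsto\frac1N\Tr G^\square_{X_N+Y}(z\I_N)$ is the Stieltjes transform of a probability measure. We denote its support by $S^\square(Y)$, and its right edge by $E^\square(Y)=\max S^\square(Y)$.

The set $S^\square(Y)$ is computed from all the entries of $Y$, so it already accounts for the spikes of $Y$. In this paper, an \emph{outlier} is an eigenvalue of $X_N+Y$ that lies away from $S^\square(Y)$. For a deterministic $Y$ there is none, with high probability \cite{BCSvH}.

\subsubsection{Choosing the diagonal after the noise}

The estimates of \cite{BM} do not depend on $Y$ or on the real part of $\Lambda$, but the event on which they hold does. The distinction matters because diagonal corrections are often computed from the data. This is so for Laplacians, for dual certificates of semidefinite programs, and for Hessians of separable penalties. An outlier created by such a correction may be mistaken for a spike. We therefore ask:
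\begin{center}
\emph{How many outliers, and how large, can be created by a diagonal\\ that depends on $X_N$ in an arbitrary way?}
\end{center}
For a Hermitian matrix $A$, let $d_k(A,Y)$ be the $k$-th largest of the $N$ numbers $\mathrm{dist}(\lambda_j(A+Y),S^\square(Y))$. The quantity of interest is
$$
D_{N,k}=\sup_{Y\in\DR}d_k(X_N,Y).
$$
No bound on the norm of $Y$ is imposed.

\subsection{Main statements}

The abbreviation \emph{w.h.p.} means with probability tending to one as $N\to\infty$, all other parameters, including $k$, being fixed.

We call the profile \emph{regular} if $\gamma_N(i,j)=\gamma(i/N,j/N)$ for a symmetric function $\gamma:(0,1]^2\to[0,\gamma_{\max}]$ with the following property. For every $\eps>0$, the interval $(0,1]$ can be split into finitely many intervals of positive length so that $\gamma$ oscillates by at most $\eps$ on each product of two of them. Continuous functions on $[0,1]^2$ and piecewise constant profiles are regular. We then set
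\begin{equation}
\gamma_*^2=\int_0^1\sup_y\gamma^2(x,y)\,dx .
\end{equation}

\begin{Th}\label{Th:all}
There is a universal constant $C$ such that the following holds.
\begin{enumerate}
\item[(i)] For every profile with $\gamma_N(i,j)\leq\gamma_{\max}$ and every $k\geq1$, w.h.p.
$$D_{N,k}\leq\gamma_{\max}\frac{\sqrt{2\log k}+C}{\sqrt k}.$$
\item[(ii)] For a regular profile and $\delta>0$, there is $k_0$ such that for every $k\geq k_0$, w.h.p.
$$(1-\delta)\,\gamma_*\sqrt{\frac{2\log k}{k}}\ \leq\ D_{N,k}\ \leq\ \gamma_*\sqrt{\frac{2\log k}{k}}+\frac{C\gamma_{\max}}{\sqrt k}.$$
\end{enumerate}
\end{Th}

Thus the number of outliers at distance at least $\eps$ is bounded independently of $N$, simultaneously for all diagonals. For a nonzero regular profile, its maximum is $(4+o(1))\gamma_*^2\,\eps^{-2}\log(1/\eps)$ when $N\to\infty$ and then $\eps\to0$.

\paragraph{Outliers to the right of the support.}
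The diagonals built for Theorem \ref{Th:all} have a norm that grows with $k$, and they place their outliers in gaps of the support. Spikes are usually sought above $E^\square(Y)$. For the standard GUE, the logarithm then disappears.

\begin{Th}\label{Th:edge}
Assume that $X_N=W_N$.
\begin{enumerate}
\item[(i)] For all $1\leq k\leq N$ and $t\geq0$, with probability at least $1-e^{-t^2/2}$,
$$\frac1k\sum_{j=1}^k\lambda_j(W_N+Y)\leq E^\square(Y)+\frac1{\sqrt{2k}}+\frac t{\sqrt{kN}}\qquad\text{for all }Y\in\DR.$$
\item[(ii)] There is a universal $c>0$ such that for every $k\geq1$, w.h.p.\ some diagonal $Y$ with entries in $\{0,-1,-2\}$ satisfies $\lambda_k(W_N+Y)\geq E^\square(Y)+c/\sqrt k$.
\end{enumerate}
\end{Th}

\paragraph{Rearrangements of a given diagonal.}
We finally prescribe the entries of $Y$ and let only their order depend on the noise. Let $\mu=\sum_ap_a\delta_{y_a}$ be a probability measure with finitely many atoms, at least two, and let $\Ent=-\sum_ap_a\log p_a$. Take a diagonal matrix with entries in the support of $\mu$, whose empirical distribution tends to $\mu$. Let $\mathcal Y_N$ be the set of its rearrangements.

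On $(\max_ay_a,\infty)$, the function
\begin{equation}\label{eq:zeta}
\zeta(\omega)=\omega+\int\frac{\mu(dy)}{\omega-y}
\end{equation}
is strictly convex and tends to $+\infty$ at both ends. Let $\omega_0$ be its minimizer. For the standard GUE, $E_\mu=\zeta(\omega_0)$ is the limit of $E^\square(Y)$, $Y\in\mathcal Y_N$. For $x>E_\mu$, let $\omega_-(x)<\omega_+(x)$ be the two solutions of $\zeta(\omega)=x$, and set
\begin{equation}
\mathcal I(x)=\int_{\omega_-(x)}^{\omega_+(x)}\big(x-\zeta(\omega)\big)\,d\omega,\qquad
\kappa=\int\frac{\mu(dy)}{(\omega_0-y)^3}.
\end{equation}

\begin{Th}\label{Th:perm}
Let $T_{N,k}=\max_{Y\in\mathcal Y_N}\lambda_k(W_N+Y)$, and let $x>E_\mu$.
\begin{enumerate}
\item[(i)] If $k\,\mathcal I(x)>\Ent$, then $T_{N,k}<x$ w.h.p.
\item[(ii)] For every $\delta\in(0,1)$ there is $k_0=k_0(\mu,\delta)$ with the following property. If $k\geq k_0$ and $k\,\mathcal I(x)\leq(1-\delta)\Ent$, then for every $\eps>0$, $T_{N,k}\geq x-\eps$ w.h.p.
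\end{enumerate}
Consequently, for every $\delta>0$ and every large enough $k$, w.h.p.\ the difference $T_{N,k}-E_\mu$ lies within a factor $1\pm\delta$ of
$$\kappa^{1/3}\Big(\frac{3\,\Ent}{4k}\Big)^{2/3}.$$
\end{Th}

The number $\mathcal I(x)$ is the large deviation cost of one outlier at $x$. Hence, when the outliers are numerous and small, almost all the entropy of the rearrangements can be spent on them.

\begin{Rk}
Theorems \ref{Th:edge} and \ref{Th:perm} are proved for the constant profile only. We do not determine the best constant in Theorem \ref{Th:edge}, and we do not treat measures $\mu$ with infinite support in Theorem \ref{Th:perm}.
\end{Rk}

\subsection{Organization of the paper}

Section \ref{sec:lit} discusses earlier work and the origin of the tools. Section \ref{sec:app} gives consequences and examples. The proofs are outlined in Section \ref{sec:org} and carried out in Sections \ref{sec:edge}, \ref{sec:all} and \ref{sec:perm}.

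\section{Related literature and methods}\label{sec:lit}

\subsection{Deformations independent of the noise}

The support of a free convolution with a semicircular law is described by Biane \cite{Biane}. The spiked deformations of a Wigner matrix are treated in \cite{CDFF}. With a variance profile, the absence of eigenvalues away from the deterministic support is proved under various assumptions in \cite{AEKN,BBvH}, in the line of \cite{HT}. We use the two-sided bound of Bandeira, Cipolloni, Schr\"oder and van Handel \cite{BCSvH}, whose constants do not depend on the deformation. Sharp sparsity conditions for deterministic deformations of finite rank are given in \cite{GHLZ}. In all these results, the deformation is fixed before the noise is drawn.

\subsection{Diagonals that depend on the noise}

Several particular rules for computing $Y$ from the matrix have been analyzed. They include the Laplacian \cite{BDJ}, nonlinear functions of the row sums \cite{MK}, and the Hessian of the TAP free energy \cite{GSS}, for which the possibility of outliers is also discussed.

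Statements about all diagonals at once occur in optimization. The semidefinite program studied in \cite{MS} amounts, by duality, to \emph{minimizing} the top eigenvalue over diagonals of given trace. In \cite{JSS}, concentration is used to control the bulk spectral behavior of a deformed Gaussian matrix uniformly in the diagonal.

For $\|Y\|\leq R$, a net argument combined with \cite{BCSvH} bounds the number of outliers at distance $\eps$ by a multiple of $\eps^{-2}\log(2+R/\eps)$. This bound depends on $R$, and it does not detect $\gamma_*$ or the laws of Theorems \ref{Th:edge} and \ref{Th:perm}. We know of no earlier work that determines the worst-case number of outliers.

\subsection{Origin of the tools}

The comparison of a Gaussian quadratic form with a linear one is classical \cite{DS}. It is applied to constrained principal components in \cite{MR}. Stars are a familiar source of extreme eigenvalues in sparse graphs \cite{KS}. The nested union bounds of Section \ref{sec:layers} follow the pattern of Derrida's generalized random energy model \cite{Derrida}.

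Large deviations of the top eigenvalue of a deformed Gaussian matrix are due to Ma\"ida \cite{Maida} in rank one, and to McKenna \cite{McKenna} in full rank. Our change of measure is a variant of the tilting by spherical integrals of Guionnet and Husson \cite{GH}, and we claim no novelty for the function $\mathcal I$. Counting solutions under a planted law is standard in random constraint satisfaction \cite{AC}. Upgrading a small probability by concentration goes back to Frieze \cite{Frieze}.

\section{Applications and examples}\label{sec:app}

\subsection{Counting spikes after a diagonal correction}

The next statement gives a lower confidence bound on the rank of a signal. It is valid however the diagonal has been tuned.

\begin{Cor}
With probability at least $1-1/N$, the following holds for all $Y\in\DR$, all $\eps>0$ and all Hermitian $Z$. The number of eigenvalues of $W_N+Y+Z$ above $E^\square(Y)+\eps$ is at most
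$$\mathrm{rank}(Z)+\frac1{\eps^2}\Big(\frac1{\sqrt2}+2\sqrt{\frac{\log N}N}\Big)^2.$$
\end{Cor}

\begin{proof}
Apply Theorem \ref{Th:edge}(i) with $t=2\sqrt{\log N}$ for each $k\leq N$, and use interlacing.
\end{proof}

\subsection{Some variance profiles}

For a separable profile $\gamma^2(x,y)=\sigma(x)\sigma(y)$ with $\sigma$ continuous, one has $\gamma_*^2=(\max\sigma)\int\sigma$. Unless $\sigma$ is constant, this lies strictly between the mean and the maximum of the profile.

For a band profile $\gamma^2(x,y)=f(x-y)$, where $f$ is an even continuous probability density on the circle, one has $\gamma_*^2=\max f$. All these profiles have the semicircular law as limiting spectral distribution. Yet a narrow band admits many more outliers than a wide one.

\subsection{The deterministic equivalent is not uniform in $\Lambda$}

For every $\eta>0$, the supremum of $\|G_{W_N}(\Lambda)-G^\square_{W_N}(\Lambda)\|$ over diagonal $\Lambda$ with imaginary part $\eta\I_N$ stays bounded away from zero w.h.p. Hence the supremum over $\Lambda$ cannot be moved inside the probability in \cite[Theorem 1.1]{BM}. This is shown in Remark \ref{Rk:nonunif}.

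\section{Organization of the proofs}\label{sec:org}

Section \ref{sec:edge} bounds the quadratic form of $X_N$ by an $\ell^1$ norm. Together with a variational formula for $E^\square(Y)$, this eliminates $Y$ and gives Theorem \ref{Th:edge}(i).

In Section \ref{sec:all}, the same inequality limits the speed of an eigenvalue when the entries of $Y$ move. We deduce that any diagonal with $k$ outliers can be replaced by one with $O(k\log^3k)$ distinct values. There are about $k^N$ such diagonals, so Gaussian isoperimetry gives the order $\sqrt{2\log k/k}$. Exposing the rows by decreasing maximal variance gives the constant $\gamma_*$. The matching diagonal splits the indices into about $k/2$ stars.

In Section \ref{sec:perm}, we plant a perturbation of rank $k$ that creates $k$ small outliers for one rearrangement. For a distant rearrangement, this perturbation is typically subcritical. Each exceptional direction costs a fixed amount, and by interlacing it saves at most the cost of one outlier. So distant rearrangements behave as if they were independent.

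\section{A comparison inequality and the right edge}\label{sec:edge}

\subsection{Notation and preliminaries}

We drop the index $N$ from the matrices, and assume by homogeneity that $\gamma_{\max}=1$. We write $\|\cdot\|_F$ for the Frobenius norm, $A_B$ for the principal submatrix indexed by $B$, and $y_i$ for the diagonal entries of $Y$.

For $\|\cdot\|_F$, the matrix $\sqrt N\,W$ is a standard Gaussian vector in the space of Hermitian matrices. Hence an $L$-Lipschitz function $F$ satisfies
\begin{equation}\label{eq:conc}
\P\big(F(X)\geq\E F(X)+t\big)\leq e^{-Nt^2/(2L^2)} .
\end{equation}
We also use Gaussian isoperimetry. If $\xi$ is a standard Gaussian vector and $\P(\xi\in\mathcal A)\geq\frac12$, then
\begin{equation}\label{eq:iso}
\P\big(\tfrac12\mathrm{dist}(\xi,\mathcal A)^2>s\big)\leq e^{-s}.
\end{equation}

The set $S^\square(Y)$ is the spectrum of the operator obtained from $X+Y$ by replacing the Gaussian variables with free semicircular ones. Indeed, the matrix-valued Stieltjes transform of this operator solves \eqref{eq:dyson} \cite{HT}, and the trace is faithful. In the notation of \cite{BCSvH}, we have $\sigma(X)\leq1$ and $\sigma_*(X)\leq v(X)\leq N^{-1/2}$. So \cite[Theorem 2.2]{BCSvH} gives, for every deterministic $Y$ and $N\geq2$,
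\begin{equation}\label{eq:haus}
\P\Big(d_H\big(\mathrm{sp}(X+Y),S^\square(Y)\big)>\rho_N\Big)\leq\frac1N,\qquad\rho_N=CN^{-1/4}(\log N)^{3/4}.
\end{equation}
Here $d_H$ is the Hausdorff distance and $C$ is universal.

For $X=W$, the measure defined by \eqref{eq:dyson} is the free convolution of the empirical distribution of $Y$ with the semicircular law. By \cite{Biane},
\begin{equation}\label{eq:edge}
E^\square(Y)=\min_{\omega>\max_iy_i}\Big(\omega+\frac1N\sum_i\frac1{\omega-y_i}\Big).
\end{equation}

\subsection{The comparison inequality}

\begin{Lem}\label{Lem:SF}
Let $1\leq k\leq N$ and $u\geq0$, and let $h$ be a standard complex Gaussian vector in $\C^k$, so that $\E|h|^2=k$. Denote by $V_i$ the rows of an $N\times k$ matrix $V$. Then
$$\E\sup_{V^*V=\I_k}\Big[\Tr V^*XV-\frac{2u}{\sqrt N}\sum_i|V_i|\Big]\leq2\sqrt k\,\big(\E(|h|-u)_+^2\big)^{1/2}.$$
\end{Lem}

\begin{proof}
Let $U^*U=V^*V=\I_k$. The inequality $\|U^*V-\I_k\|_F^2\geq0$ gives
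$$\E\big|\Tr X(VV^*-UU^*)\big|^2\leq\frac2N\big(k-\|U^*V\|_F^2\big)\leq\frac2N\|V-U\|_F^2 .$$
The right side is the variance of the increment of $\frac2{\sqrt N}\mathrm{Re}\sum_i\langle h_i,V_i\rangle$, where the $h_i$ are independent copies of $h$. The Sudakov--Fernique inequality holds for processes with equal means \cite[Theorem 2.2.3]{AT}. So the expectation in the lemma is at most $\frac2{\sqrt N}\E\sup_V\sum_i(|h_i|-u)|V_i|$. We conclude by the Cauchy--Schwarz and Jensen inequalities, since $\sum_i|V_i|^2=k$.
\end{proof}

\subsection{Proof of Theorem \ref{Th:edge}}

\emph{Upper bound.} Let $\omega$ attain the minimum in \eqref{eq:edge}. If $V^*V=\I_k$, then
$$kE^\square(Y)-\Tr V^*YV=\sum_i\Big[(\omega-y_i)|V_i|^2+\frac k{N(\omega-y_i)}\Big]\geq\frac{2\sqrt k}{\sqrt N}\sum_i|V_i|.$$
Take for $V$ the top $k$ eigenvectors of $W+Y$. We see that, for every $Y$, the sum $\sum_{j\leq k}(\lambda_j(W+Y)-E^\square(Y))$ is at most the supremum in Lemma \ref{Lem:SF} with $u=\sqrt k$. This supremum is $\sqrt k$-Lipschitz in $W$. By \eqref{eq:conc}, it remains to check that $\E(|h|-\sqrt k)_+^2\leq1/8$.

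The density of $r=|h|$ is proportional to $r^{2k-1}e^{-r^2}$. Integration by parts gives $\E\varphi'(r)=\E[\varphi(r)(2r-(2k-1)/r)]$. With $\varphi(r)=r(r-\sqrt k)_+/(r+\sqrt k)$, this reads
$$2\,\E(r-\sqrt k)_+^2=\E\Big[\frac{2r\sqrt k}{(r+\sqrt k)^2}\mathbf 1_{r>\sqrt k}\Big]\leq\frac12\P(r^2>k)\leq\frac14 .$$
The last step holds because the median of a Gamma law is smaller than its mean.

\medskip\noindent\emph{Lower bound.} Let $B$ be the lower left $(N-k)\times k$ block of $W$, with rows $h_i/\sqrt N$, and let $W'$ be the lower right block. Let $m_k$ be the median of $|h|^2$. Put $y_i=0$ for $i\leq k$. For $i>k$, put $y_i=-1$ if $|h_i|^2>m_k$, and $y_i=-2$ otherwise. The matrices $B$ and $Y'=\mathrm{diag}(y_i)_{i>k}$ are independent of $W'$.

Define $\zeta$ by \eqref{eq:zeta} with $\mu=\frac12(\delta_{-1}+\delta_{-2})$. Then $\zeta'\geq3/8$ on $[0,\infty)$, so $\omega_0<0$. Taking $\omega=N^{-1/2}$ in \eqref{eq:edge} gives $E^\square(Y)\leq\zeta(0)+o(1)$ in probability.

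Fix $\omega>0$ and let $x=\zeta(\omega)$. By \eqref{eq:haus} and \eqref{eq:edge}, $\lambda_1(W'+Y')\to\zeta(\omega_0)<x$. Conditionally on $B$, \cite[Corollary 1.3]{BM} shows that $B^*(z-W'-Y')^{-1}B-B^*G^\square_{W'+Y'}(z\I)B\to0$ in probability, for $z$ in the upper half-plane. These functions are w.h.p.\ analytic and bounded near $x$, so the convergence extends to $z=x$. At that point $G^\square_{W'+Y'}=(\omega-Y')^{-1}+o(1)$. By the law of large numbers and the unitary invariance of $h$,
\begin{equation}\label{eq:schur}
x\I_k-W_{\{1,\dots,k\}}-B^*(x-W'-Y')^{-1}B\longrightarrow\Big(\omega-\frac{a_k}{(\omega+1)(\omega+2)}\Big)\I_k ,
\end{equation}
where
$$a_k=\frac1k\E\big[|h|^2\mathbf 1_{|h|^2>m_k}\big]-\frac12=\frac1{2k}\E\big||h|^2-m_k\big|\in(0,\tfrac12].$$
For $\omega=a_k/6$, the limit in \eqref{eq:schur} is negative definite. The left side is a Schur complement of $x-W-Y$. Hence w.h.p.\ $\lambda_k(W+Y)>x\geq\zeta(0)+a_k/16$. Finally, $\inf_k\sqrt k\,a_k>0$ by the central limit theorem. \qed

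\begin{Rk}\label{Rk:nonunif}
Take $k=1$ and $\Lambda=z\I_N-Y$ with $\mathrm{Im}\,z=\eta$. Let $\omega$ be the solution of $\zeta(\omega)=z$ in the upper half-plane. The computation \eqref{eq:schur} shows that the first entry of $G_{W}(\Lambda)$ tends to $\big(\omega-a_1/((\omega+1)(\omega+2))\big)^{-1}$. The first entry of $G^\square_W(\Lambda)$ tends to $1/\omega$, which is different.
\end{Rk}

\section{Arbitrary diagonal deformations}\label{sec:all}

In this section we set $\eps=k^{-1/2}$ and $\eta=k^{-1/2}\log k$. We call a Hermitian matrix $A$ \emph{tame} if $\|A\|\leq3$ and
\begin{equation}\label{eq:tame}
|\langle v,Av\rangle|\leq2\sqrt{\frac{\log k}N}\,\|v\|_1\|v\|_2+3\eps\|v\|_2^2\qquad\text{for all }v\in\C^N .
\end{equation}
Apply Lemma \ref{Lem:SF} to $\pm X$ with a single column, for $u=0$ and $u=\sqrt{\log k}$. In dimension one, $\E(|h|-u)_+^2\leq\E(|h|^2-u^2)_+=e^{-u^2}$. With \eqref{eq:conc}, this shows that $X$ is tame w.h.p., uniformly in the profile.

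\begin{Lem}\label{Lem:dec}
Let $\|A\|\leq3$ and $\tau\geq12$. Suppose that the indices are split into blocks $B_1,\dots,B_n$ with $\min_{B_{a+1}}y_i\geq\max_{B_a}y_i+\tau$. Then the ordered eigenvalues of $A+Y$ are within $18n/\tau$ of those of $\bigoplus_a(A+Y)_{B_a}$.
\end{Lem}

\begin{proof}
Consider a Hermitian matrix with two diagonal blocks whose spectra are at distance $g>0$. By \cite{Mathias}, erasing its off-diagonal block $R$ moves the ordered eigenvalues by at most $\|R\|^2/g$. Split off the blocks one at a time, with $\|R\|\leq3$ and $g\geq\tau-6\geq\tau/2$.
\end{proof}

\subsection{Reduction to diagonals with few values}

\begin{Prop}\label{Prop:few}
Let $k$ be larger than a universal constant. There are an integer $m\leq Ck\log^3k$ and a finite set $\mathcal V\subset\R$, both depending only on $k$, such that the following holds for $N$ large. For every tame $A$ and every $Y\in\DR$, there is a diagonal $Y''$ with at most $m$ distinct entries, all in $\mathcal V$, such that
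$$d_k(A,Y'')\geq\min\{d_k(A,Y),\eta\}-5\eps .$$
\end{Prop}

\begin{proof}
Let $u=\min\{d_k(A,Y),\eta\}$. Choose a set $K$ of $k$ indices $j$ such that $\lambda_j(A+Y)$ is at distance at least $u$ from $S^\square(Y)$. Let $\mathcal E$ be the set of these eigenvalues, and let $\mathcal E_0$ be a maximal $\eta$-separated subset of $\mathcal E$.

\medskip\noindent\emph{Step 1: a flow on the diagonal.} For $E\in\mathcal E_0$, set
$$r_E(y)=|y-E|+\eta,\qquad b_E=\Big(\eta+\frac1N\sum_i\frac1{r_E(y_i)}\Big)\log k .$$
By separation, $\sum_E1/r_E(y)\leq2\eta^{-1}(1+\log k)$ for every $y$. Hence $\sum_Eb_E\leq C\sqrt k\log^2k$. With a small universal constant $c\in(0,1)$, define
$$w_E(y)=c\,\eps\Big(\frac{r_E(y)}{b_E}+r_E(y)^2\Big),\qquad w=\min_{E\in\mathcal E_0}w_E .$$
Since $b_E\eta\geq1/k$, we have
$$\int_\R\frac{dy}{w(y)}\leq\sum_E\frac{2b_E}{c\,\eps}\log\Big(1+\frac1{b_E\eta}\Big)\leq m,$$
for an integer $m\leq Ck\log^3k$ that depends only on $k$. So $\varphi(y)=\int_{-\infty}^y1/w$ is a $C^1$ diffeomorphism of $\R$ onto an interval of length at most $m$.

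Cut this interval into $m$ equal pieces. During $t\in[0,1]$, move each $\varphi(y_i)$ at constant speed to the midpoint of its piece. This defines a $C^1$ path $Y(t)$ with $|\dot y_i|\leq w(y_i)$. Its endpoint $Y'=Y(1)$ has at most $m$ distinct entries.

Put $\beta_E(t)=\frac1N\sum_i1/r_E(y_i(t))$. For almost every $t$, we have $|\dot\beta_E|\leq c\eps(\beta_E/b_E+1)\leq\beta_E+\eta$. By Gronwall's lemma,
\begin{equation}\label{eq:gron}
(\beta_E(t)+\eta)\log k\leq3b_E\qquad\text{for }t\in[0,1].
\end{equation}

\noindent\emph{Step 2: the speed of the eigenvalues.} Let $\tilde A$ be any tame matrix. Let $\psi$ be a unit eigenvector of $\tilde A+Y(t)$ whose eigenvalue $\lambda$ is within $3\eta$ of some $E\in\mathcal E_0$. The diagonal matrix $R=r_E(Y(t))$ satisfies $R\leq|\lambda-Y(t)|+4\eta$. As $(\lambda-Y(t))\psi=\tilde A\psi$, we get $\|R\psi\|_2\leq3+4\eta\leq4$.

Let $\psi_+$ and $\psi_-$ be the restrictions of $\psi$ to $\{i:y_i(t)\leq\lambda\}$ and to its complement. By \eqref{eq:tame} and the Cauchy--Schwarz inequality,
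\begin{align*}
\langle\psi,|\lambda-Y(t)|\psi\rangle&=\mathrm{Re}\langle\psi_+-\psi_-,\tilde A\psi\rangle=\langle\psi_+,\tilde A\psi_+\rangle-\langle\psi_-,\tilde A\psi_-\rangle\\
&\leq2\sqrt{\frac{\log k}N}\,\|\psi\|_1+3\eps\leq2\sqrt{\beta_E(t)\langle\psi,R\psi\rangle\log k}+3\eps .
\end{align*}
It follows that $\langle\psi,R\psi\rangle\leq4\beta_E(t)\log k+14\eta\leq Cb_E$, by \eqref{eq:gron}. This constant $C$ does not depend on $c$. So for $c$ small enough,
$$|\langle\psi,\dot Y(t)\psi\rangle|\leq\langle\psi,w_E(Y(t))\psi\rangle\leq c\,\eps\,(C+16)\leq\eps .$$
The function $t\mapsto\lambda_j(\tilde A+Y(t))$ is Lipschitz. Almost everywhere, its derivative equals $\langle\psi,\dot Y\psi\rangle$ for an associated unit eigenvector $\psi$. Every point of $\mathcal E$ is within $\eta$ of $\mathcal E_0$, and $\eps<\eta$. We have therefore proved:
\begin{equation}\label{eq:slow}
\begin{array}{c}\text{if }\lambda_j(\tilde A+Y)\text{ or }\lambda_j(\tilde A+Y')\text{ is within }\eta\text{ of }\mathcal E,\\ \text{then these two numbers differ by at most }\eps.\end{array}
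\end{equation}

\noindent\emph{Step 3: bounded values.} Let $\tau=72m/\eps$. Group the values of $Y'$ into clusters, cutting at the gaps longer than $\tau$. Translate the clusters so that these gaps have length exactly $\tau$ and the smallest value is $0$. Then round each value to the nearest point of $\eps\mathbb Z$. The resulting matrix $Y''$ has its entries in $\mathcal V=\eps\mathbb Z\cap[0,m\tau+1]$.

Let $\tilde A$ be tame. By Lemma \ref{Lem:dec}, used before and after the translations, each eigenvalue of $\tilde A+Y'$ follows the translation of its cluster up to $\eps/2$. Rounding adds at most $\eps/2$. Eigenvalues attached to different clusters remain at distance larger than $1$, even when they come from two different tame matrices.

\medskip\noindent\emph{Step 4: conclusion.} The matrices $Y$ and $Y''$ are now fixed. By \eqref{eq:haus}, for $N$ large, some realization $\tilde A$ of $X$ is tame and satisfies the Hausdorff bound for both of them. For $j\in K$ and every $l$, we then have
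$$|\lambda_j(A+Y)-\lambda_l(\tilde A+Y)|\geq u-\rho_N .$$
Apply \eqref{eq:slow} to $A$ and to $\tilde A$. Since $u\leq\eta$, the same distance for $Y'$ is at least $u-\rho_N-2\eps$. By Step 3, the distance for $Y''$ is at least $u-\rho_N-4\eps$. Hence $d_k(A,Y'')\geq u-4\eps-2\rho_N\geq u-5\eps$.
\end{proof}

\subsection{Exposing the matrix by layers}\label{sec:layers}

\begin{Prop}\label{Prop:layers}
Fix a set of $m$ real numbers. W.h.p., every diagonal $Y$ with entries in this set satisfies
$$d_k(X,Y)\leq\sqrt{\frac{2M\log m}k}+o(1),$$
with $M=1$. If $\gamma$ is piecewise constant, the same holds with $M=\gamma_*^2$.
\end{Prop}

\begin{proof}
Say that a Hermitian matrix $X'$ is \emph{good for $Y$} if $\mathrm{sp}(X'+Y)\subset S^\square(Y)+[-\rho_N,\rho_N]$. In that case the Hoffman--Wielandt inequality gives
$$k\,(d_k(X,Y)-\rho_N)_+^2\leq\|X-X'\|_F^2 .$$
So it suffices to find w.h.p., for every $Y$, a good $X'$ with $\|X-X'\|_F^2\leq2M\log m+o(1)$. For $M=1$, use \eqref{eq:haus}, then \eqref{eq:iso} with $s=N\log m+\sqrt N$, and a union bound over the $m^N$ diagonals.

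Now let $\gamma_N$ be constant on the products $J_a\times J_b$ of a partition $J_1,\dots,J_q$ of the indices. Let $M_a$ be the largest value of $\gamma_N^2$ on the rows indexed by $J_a$. Order the parts so that $M_1\geq\dots\geq M_q$, and put $N_a=|J_1|+\dots+|J_a|$. The \emph{layer} $W^a$ consists of the entries of $W$ with both indices in $J_1\cup\dots\cup J_a$ and at least one in $J_a$. The layers are independent, and $\gamma_N^2\leq M_a$ on layer $a$.

Sort the diagonals into classes according to the number of occurrences of each value in each $J_a$. There are at most $(N+1)^{qm}$ classes. Fix a class and a representative $Y_0$.

Let $\mathcal A_q$ be the set of Hermitian matrices $W'$ such that $\gamma_N\circ W'$ is good for $Y_0$. Going downwards, let $\mathcal A_{a-1}$ be the set of values of the first $a-1$ layers over which the section of $\mathcal A_a$ has probability at least $1/2$. These sets are closed. By Markov's inequality $\P(\mathcal A_{a-1}^c)\leq2\P(\mathcal A_a^c)$, so $\P(\mathcal A_1)\geq1-2^q/N\geq1/2$ for $N$ large.

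Given $W$, we build $W'\in\mathcal A_q$ layer by layer. We take for $W'^a$ a point nearest to $W^a$, chosen measurably, in the section of $\mathcal A_a$ over $(W'^1,\dots,W'^{a-1})$. The cost $c_a(W)=\frac N2\|W^a-W'^a\|_F^2$ depends only on the first $a$ layers. By \eqref{eq:iso}, conditionally on the first $a-1$ layers, it is dominated by a standard exponential variable. Therefore
\begin{equation}\label{eq:cost}
\P\big(c_1(W)+\dots+c_a(W)>s\big)\leq(1+s)^qe^{-s}.
\end{equation}

Every $Y$ in the class can be written $\sigma Y_0\sigma^*$, where $\sigma$ is a permutation matrix that preserves each $J_a$. We choose $\sigma$ so that its action on $J_a$ depends only on the restriction of $Y$ to $J_a$. The matrix $\sigma^*W\sigma$ is a standard GUE matrix. Its first $a$ layers involve only the action of $\sigma$ on $J_1\cup\dots\cup J_a$, for which there are at most $m^{N_a}$ possibilities. By \eqref{eq:cost}, w.h.p., for all classes, all $Y$ and all $a$,
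$$(c_1+\dots+c_a)(\sigma^*W\sigma)\leq N_a\log m+\sqrt N .$$
Let $W'$ be built from $\sigma^*W\sigma$. Since $\sigma$ preserves the profile, the matrix $X'=\sigma(\gamma_N\circ W')\sigma^*$ is good for $Y$. Summation by parts, with $M_a$ nonincreasing, gives
$$\|X-X'\|_F^2\leq\frac2N\sum_aM_a\,c_a(\sigma^*W\sigma)\leq2\log m\sum_a\frac{|J_a|}NM_a+\frac2{\sqrt N}.$$
The last sum tends to $\gamma_*^2$.
\end{proof}

\subsection{Proof of Theorem \ref{Th:all}}

\emph{Upper bounds.} By \eqref{eq:haus} and Weyl's inequality, $D_{N,k}\leq7$ w.h.p. So we may assume that $k$ is larger than a universal constant. Apply Proposition \ref{Prop:few}, and then Proposition \ref{Prop:layers} to each of the finitely many subsets of $\mathcal V$ with $m$ elements. W.h.p.,
$$\min\{D_{N,k},\eta\}\leq\sqrt{\frac{2M\log m}k}+6\eps\leq\frac{\sqrt{2M\log k}+C}{\sqrt k}.$$
The right side is smaller than $\eta$. This proves (i). It also proves the upper bound in (ii) for piecewise constant profiles, with a constant that does not depend on the number of pieces.

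For a regular $\gamma$, take a partition with oscillation at most $1/k$, and let $\tilde\gamma$ be the infimum of $\gamma$ on each product of intervals. Then $\tilde\gamma_*\leq\gamma_*$. The two matrices built from the same $W$ differ w.h.p.\ by at most $3/k$ in norm. By \eqref{eq:haus}, the two sets $S^\square(Y)$ are therefore at Hausdorff distance at most $3/k+2\rho_N$, for every $Y$. So the two values of $D_{N,k}$ differ w.h.p.\ by at most $6/k+2\rho_N$, which completes the upper bound.

\medskip\noindent\emph{Lower bound.} We may assume that $\gamma_*>0$ and $\delta<1$. Fix a partition, independent of $k$, such that the piecewise infimum $\tilde\gamma$ satisfies $\tilde\gamma_*\geq(1-\delta/2)\gamma_*$. Let $\alpha_a$ be the lengths of its intervals, and $J_a$ the corresponding sets of indices. Let $M_a$ be the maximum of $\tilde\gamma^2$ on the rows of $J_a$, attained on $J_a\times J_{b(a)}$. Thus $\tilde\gamma_*^2=\sum_a\alpha_aM_a$. Below, constants in $O(\cdot)$ depend only on $\gamma$ and on this partition.

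For each $a$ with $M_a>0$, choose
$$n_a=\Big\lceil\frac{k\,\alpha_aM_a}{2\tilde\gamma_*^2}\Big\rceil$$
indices in $J_{b(a)}$, called the \emph{hubs of type $a$}. All hubs are chosen distinct. Attach each index $i\in J_a$ that is not a hub to the hub $j$ of type $a$ that maximizes $|W(i,j)|$. A hub and the indices attached to it form a \emph{star}. The remaining indices form one more block.

The variables $N|W(i,j)|^2$ are independent standard exponentials, and the maximum of $n$ of them has mean at least $\log n$. By the law of large numbers, the star $B$ of a hub $j$ of type $a$ satisfies, in probability,
$$\frac{|B|}N\to\frac{\alpha_a}{n_a}=O(1/k),\qquad\sum_{i\in B\setminus\{j\}}|X(i,j)|^2\geq\frac{\alpha_aM_a}{n_a}\log n_a-o(1).$$
The construction uses only the columns of the hubs. Hence w.h.p.\ $\|X_{B\setminus\{j\}}\|\leq3\sqrt{|B|/N}=O(k^{-1/2})$, while $X(j,j)\to0$. The rest of $X_B$ has rank two, and its nonzero eigenvalues are plus and minus the square root of the sum above. So $X_B$ has two eigenvalues of modulus at least
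$$\tilde\gamma_*\sqrt{2\log k/k}-O(k^{-1/2}).$$

Number the blocks, and let $Y$ be equal to $lk^2$ on the $l$-th block. By Lemma \ref{Lem:dec}, the eigenvalues of $X+Y$ are those of the matrices $X_B+lk^2$, up to $O(1/k)$.

To locate $S^\square(Y)$, condition on $X$ and take an independent copy $\tilde X$. W.h.p.\ it satisfies the Hausdorff bound \eqref{eq:haus} for $Y$, has norm at most $3$, and has $\|\tilde X_B\|\leq3\sqrt{|B|/N}$ for every star. By Lemma \ref{Lem:dec} again, $S^\square(Y)$ lies within distance $4$ of the levels $lk^2$. Moreover, its part near the level of a star lies within $O(k^{-1/2})$ of that level.

Each star therefore yields two eigenvalues at distance at least $\tilde\gamma_*\sqrt{2\log k/k}-O(k^{-1/2})$ from $S^\square(Y)$. As $2\sum_an_a\geq k$, the lower bound follows for $k$ large. \qed

\section{Rearrangements of a given diagonal}\label{sec:perm}

\subsection{A planted model}

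Let $\nu$ be the free convolution of $\mu$ with the semicircular law. Its right edge is $E_\mu$, and its Stieltjes transform at $x>E_\mu$ equals $x-\omega_+(x)$ \cite{Biane}. Put
$$\Phi(x,\omega)=\int\log(\omega-y)\,\mu(dy)+\frac12(x-\omega)^2,\qquad U(x)=\int\log(x-s)\,\nu(ds).$$
We have $\partial_\omega\Phi=\zeta(\omega)-x$. So the functions $U(x)$ and $\Phi(x,\omega_+(x))$ have the same derivative. Their difference vanishes at infinity, hence they are equal, and
\begin{equation}\label{eq:rate}
\mathcal I(x)=\Phi(x,\omega_-(x))-U(x).
\end{equation}

Fix $x>E_\mu$ and write $\omega_\pm=\omega_\pm(x)$. Let $A<\omega_-\I_N$ be Hermitian. Let $V$ be an $N\times k$ matrix, independent of $W$, whose columns are independent centered complex Gaussian vectors with covariance $(\omega_--A)^{-1}/N$. We denote by $\mathbb Q_A$ the law of $W+VV^*$. Its density with respect to the law of $W$ is
$$L_A(X)=\E_V\exp\Big(N\Tr V^*XV-\frac N2\|V^*V\|_F^2\Big).$$
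Let $H=X+A$. Completing the square gives, for every real $z$,
\begin{align}
L_A(X)&=\det(\omega_--A)^k\,e^{Nk(z-\omega_-)^2/2}\,\mathcal J_z(H),\label{eq:L}\\
\mathcal J_z(H)&=\Big(\frac N\pi\Big)^{Nk}\int\exp\Big(-N\Tr V^*(z-H)V-\frac N2\|V^*V-(z-\omega_-)\I_k\|_F^2\Big)dV.\nonumber
\end{align}
The function $\mathcal J_z$ is unitarily invariant and increasing in $H$.

\begin{Lem}\label{Lem:LD}
Fix $k$, $r$, and $\omega_1\in(\max_ay_a,\omega_-)$. Then
$$\P\big(\lambda_k(W+A)\geq x\big)\leq e^{-Nk\mathcal I(x)+o(N)},$$
uniformly over the matrices $A\leq\omega_1\I_N$ that are the sum of an element of $\mathcal Y_N$ and a positive semidefinite matrix of rank at most $r$.
\end{Lem}

\begin{proof}
Let $H=W+A$. Consider the Wasserstein distance of order one between $\nu$ and the empirical spectral distribution of $H$. Its expectation tends to zero uniformly in $A$, and it is $N^{-1/2}$-Lipschitz in $W$. By \eqref{eq:conc}, it is $o(1)$ outside an event of probability $e^{-N^{3/2}/2}$. Assume that this is the case, and that $\lambda_k(H)\geq x$. We bound $L_A(W)$ from below.

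Lower the top $k$ eigenvalues of $H$ to $x$, and the others to $\ell_j=\min\{\lambda_j(H),E_\mu\}$. This can only decrease $\mathcal J_x$. In an eigenbasis, split $V$ into its first $k$ rows $V_0$ and the remaining rows $V_1$. With $t=x-\omega_-$, we obtain
$$\mathcal J_x(H)\geq\prod_{j>k}(x-\ell_j)^{-k}\ \E_{V_1}\Big[\Big(\frac N\pi\Big)^{k^2}\int e^{-\frac N2\|V_0^*V_0+V_1^*V_1-t\I_k\|_F^2}\,dV_0\Big],$$
where $V_1$ has independent Gaussian entries, of variance $1/(N(x-\ell_j))$ in row $j$.

The matrix $V_1^*V_1$ tends in probability to $(x-\omega_+)\I_k$, which is smaller than $t\I_k$. When $V_1^*V_1\leq t\I_k$, restrict $V_0$ to the ball of radius $N^{-1/2}$ around $(t\I_k-V_1^*V_1)^{1/2}$. This shows that the expectation is bounded below by a positive constant. Moreover $\frac1N\sum_{j>k}\log(x-\ell_j)\to U(x)$.

By \eqref{eq:L} and \eqref{eq:rate}, we get $L_A(W)\geq e^{Nk\mathcal I(x)-o(N)}$. Since $\E L_A(W)=1$, Markov's inequality concludes the proof.
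\end{proof}

\begin{Lem}\label{Lem:plant}
Let $Y\in\mathcal Y_N$, and let $X$ have law $\mathbb Q_Y$. Then $\lambda_k(X+Y)\to x$ in probability, and w.h.p.\ $L_Y(X)\leq e^{Nk\mathcal I(x)+o(N)}$.
\end{Lem}

\begin{proof}
For $\omega>\max_ay_a$, the number of eigenvalues of $Y+VV^*$ above $\omega$ equals the number of eigenvalues of $V^*(\omega-Y)^{-1}V$ above $1$. The latter matrix tends to $\phi(\omega)\I_k$, where
$$\phi(\omega)=\int\frac{\mu(dy)}{(\omega_--y)(\omega-y)} .$$
The function $\phi$ is strictly decreasing, and $\phi(\omega_+)=1$ because $\zeta(\omega_-)=\zeta(\omega_+)$. So the top $k$ eigenvalues of $Y+VV^*$ tend to $\omega_+$. The others lie in $[\min_ay_a,\max_ay_a]$, and all but a bounded number of them are atoms of $\mu$.

We use \cite[Theorem 8.1]{CDFF}. Suppose that a deformation has a top eigenvalue $\theta>\omega_0$ of multiplicity $k$, and that its other eigenvalues lie in the support of $\mu$, with limiting distribution $\mu$. Then the top $k$ eigenvalues of the deformed GUE matrix tend to $\zeta(\theta)$. Up to $o(1)$ in norm, $Y+VV^*$ lies between two such deformations with $\theta=\omega_+$. Hence $\lambda_1(X+Y)$ and $\lambda_k(X+Y)$ tend to $x$.

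For $z>x$, we may therefore drop the quartic term in $\mathcal J_z$. W.h.p.,
$$\mathcal J_z(X+Y)\leq\det(z-X-Y)^{-k}=e^{-NkU(z)+o(N)} .$$
By \eqref{eq:L}, $\frac1{Nk}\log L_Y(X)\leq\Phi(z,\omega_-)-U(z)+o(1)$. Let $z$ decrease to $x$ and use \eqref{eq:rate}.
\end{proof}

\subsection{Distant rearrangements}

\begin{Prop}\label{Prop:far}
For every $\beta>0$ there is $x_\beta>E_\mu$, independent of $k$, with the following property. Let $E_\mu<x'<x<x_\beta$, and let $\mathbb Q_Y$ be the planted law with parameters $x$ and $k$. Then
$$\mathbb Q_Y\big(\lambda_k(X+Y')\geq x'\big)\leq e^{-Nk\mathcal I(x')+o(N)},$$
uniformly over $Y,Y'\in\mathcal Y_N$ that differ in at least $\beta N$ entries.
\end{Prop}

\begin{proof}
Let $\omega_1\in(\max_ay_a,\omega_0)$, $g=(\omega_1-Y)^{-1}$ and $g'=(\omega_1-Y')^{-1}$. Since $Y'$ is a rearrangement of $Y$,
$$\frac1N\Tr gg'=\frac1N\Tr g^2-\frac1{2N}\Tr(g-g')^2 .$$
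The first term on the right tends to $1-\zeta'(\omega_1)$, which is close to $1$ when $\omega_1$ is close to $\omega_0$. The subtracted term is at least $c\beta$, where $c>0$ depends only on $\mu$. We can thus fix $\omega_1<\omega_0$ and $c_1>0$, depending only on $\mu$ and $\beta$, such that $\frac1N\Tr gg'\leq1-2c_1$ for $N$ large. We require that $\omega_-(x_\beta)>\omega_1$.

Write $X=W+VV^*$. The rows of $V$ are $h_i/\sqrt{N(\omega_--y_i)}$, with independent standard Gaussian row vectors $h_i\in\C^k$. Hence
$$\Theta:=V^*g'V=\frac1N\sum_ia_i\,h_i^*h_i,\qquad0<a_i\leq g(i,i)\,g'(i,i).$$
Let $P$ be the spectral projection of $\Theta$ on $(1,\infty)$. We claim that
\begin{equation}\label{eq:rank}
\P(\mathrm{rank}\,P=j)\leq C_ke^{-c_2jN}\qquad\text{for }0\leq j\leq k,
\end{equation}
where $c_2>0$ depends only on $\mu$ and $\beta$, and $C_k$ does not depend on $N$.

To see this, take a finite set of projections of rank $j$ in $\C^k$ such that every projection $P$ of rank $j$ satisfies $\Tr PP_0\geq j(1-c_1)$ for some $P_0$ in the set. As $\Theta\geq P$, we then have $\Tr\Theta P_0\geq j(1-c_1)$. For a fixed $P_0$, the variable $N\Tr\Theta P_0$ is a weighted sum of $jN$ independent standard exponentials. The weights are bounded independently of $k$, and the mean is at most $jN(1-2c_1)$. Bernstein's inequality gives \eqref{eq:rank}. We also require that $\mathcal I(x_\beta)\leq c_2$.

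Now condition on $V$, and let $j=\mathrm{rank}\,P$. Set $A=Y'+V(\I_k-P)V^*$. The inequality $(\I_k-P)\Theta(\I_k-P)\leq\I_k$ is equivalent to $V(\I_k-P)V^*\leq\omega_1-Y'$, that is, to $A\leq\omega_1\I_N$. The matrix $X+Y'$ differs from $W+A$ by a matrix of rank $j$. So if $j<k$, interlacing gives $\lambda_k(X+Y')\leq\lambda_{k-j}(W+A)$.

Since $\omega_1<\omega_-(x')$, Lemma \ref{Lem:LD} applies at $x'$. The probability in the proposition is therefore at most
$$\sum_{j=0}^kC_ke^{-c_2jN}\,e^{-N(k-j)\mathcal I(x')+o(N)} .$$
This is the announced bound, because $\mathcal I(x')\leq c_2$.
\end{proof}

\subsection{Proof of Theorem \ref{Th:perm}}

We have $|\mathcal Y_N|=e^{N\Ent+o(N)}$. So (i) follows from Lemma \ref{Lem:LD} and a union bound.

For (ii), choose $\beta>0$ so small that at most $e^{\delta N\Ent}$ elements of $\mathcal Y_N$ differ from a given one in fewer than $\beta N$ entries. Take $k_0>\Ent/\mathcal I(x_\beta)$. As $\mathcal I$ is increasing, the assumptions of (ii) imply that $x<x_\beta$. Fix $x'\in(E_\mu,x)$, and set
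$$\mathcal B_Y=\{X:\lambda_k(X+Y)\geq x'\},\qquad Z=\sum_{Y\in\mathcal Y_N}\mathbf 1_{\mathcal B_Y}.$$
By Proposition \ref{Prop:far}, and since $k\mathcal I(x')\leq(1-\delta)\Ent$,
$$\E_{\mathbb Q_Y}Z\leq e^{\delta N\Ent}+|\mathcal Y_N|e^{-Nk\mathcal I(x')+o(N)}\leq|\mathcal Y_N|e^{-Nk\mathcal I(x')+o(N)} .$$
By Markov's inequality and Lemma \ref{Lem:plant}, the following three events hold together with $\mathbb Q_Y$-probability at least $1/4$:
$$X\in\mathcal B_Y,\qquad Z\leq2\,\E_{\mathbb Q_Y}Z,\qquad L_Y(X)\leq e^{Nk\mathcal I(x)+o(N)}.$$
By symmetry, these estimates do not depend on $Y$. With the convention $0/0=0$, we obtain
$$\P(T_{N,k}\geq x')=\sum_Y\E\Big[\frac{\mathbf 1_{\mathcal B_Y}(W)}{Z(W)}\Big]=\sum_Y\E_{\mathbb Q_Y}\Big[\frac{\mathbf 1_{\mathcal B_Y}}{Z\,L_Y}\Big]\geq e^{-Nk(\mathcal I(x)-\mathcal I(x'))-o(N)} .$$
The variable $T_{N,k}$ is a $1$-Lipschitz function of $W$. Comparing with \eqref{eq:conc}, we get
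$$\liminf_{N\to\infty}\E T_{N,k}\geq x'-\sqrt{2k(\mathcal I(x)-\mathcal I(x'))}.$$
Let $x'$ increase to $x$. A second use of \eqref{eq:conc} proves (ii).

Finally, $\zeta(\omega)=E_\mu+\kappa(\omega-\omega_0)^2+O(|\omega-\omega_0|^3)$. Hence $\mathcal I(E_\mu+s)\sim\frac43\kappa^{-1/2}s^{3/2}$ as $s\to0$. Solving $k\,\mathcal I(E_\mu+s)=\Ent$ gives the last statement. \qed

\end{document}
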